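# Which Young Functions Accelerate Sampling? The Length of Generalized Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Wasserstein gradient (GWG) flows move particles with velocity $\nabla g^*(\nabla\log\pi-\nabla\log\mu_t)$, where $g$ is a Young function. They were proposed in the hope that a good choice of $g$ accelerates sampling from multimodal targets. We determine when this happens. Since scaling $g^*$ only changes the clock, we compare flows by the mean distance a particle travels before convergence. For every radial Young function of power growth at infinity, we give a two-sided formula for the worst-case distance over Gaussian mixtures with centers in a ball of radius $R$. It is $e^{\Theta(R^2)}$ for the usual Wasserstein gradient flow and for every $p$-Wasserstein flow. For $g^*(\xi)=|\xi|^2e^{-1/|\xi|^2}$ it is $\Theta(R)$, which is optimal. We also show that the distance is polynomial for all smooth targets with subexponential tails, without isoperimetry, if and only if $g^*$ satisfies an explicit flatness condition at the origin. The gain is carried by rare fast particles: no choice of $g$ avoids an exponential cost when speed is measured in $L^p$ with $p>1$.

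## 1 Introduction

Sampling from an unnormalized density is the basic computational task of Bayesian inference. Particle-based variational inference methods (ParVIs) address it by moving particles so as to decrease the Kullback–Leibler (KL) divergence to the target. Their common model is the Wasserstein gradient flow [1], whose velocity is approximated with kernels [2] or neural networks [3, 4].

This flow has the same marginals as Langevin dynamics and inherits its metastability. McBride et al. [5] argue that the difficulty is intrinsic to local, gradient-driven transport. Annealing does not remove it either: Chen and Liu [6] show that annealing paths can have exponential $W_2$ length. Known remedies create and delete particles [7], solve a global elliptic equation [8], or let the diffusion coefficient depend on the potential [9].

Cheng, Zhang, Yu and Zhang [10] suggested a remedy that stays local and uses only the relative score. They replace the quadratic transport cost by a Young function $g$, which gives a doubly nonlinear diffusion of the type studied in [11, 12]. They motivate this with a two-component Gaussian mixture and propose a rule, Ada-GWG, for adapting the exponent of $g$. Their analysis controls a score divergence. It gives convergence in KL only under a modified log-Sobolev inequality, and known criteria for such inequalities rely on convexity [13]. They leave the design of $g$ open. To our knowledge, it was not known whether any $g$ gives a superpolynomial advantage that survives a change of clock.

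In this work we answer this question for the population flow. Our measure of cost is the expected length of a particle trajectory, which equals the convergence time at unit mean speed. We compute its worst case over Gaussian mixtures in terms of $g$ (Theorem 2). All powers need exponential length, even with adaptive bounded exponents and arbitrary step-size schedules. One fixed smooth $g^*$ needs only linear length, in every dimension and for any number of components. We then characterize the Young functions that give polynomial length without isoperimetry (Theorem 6). As extensions, we find the dependence on the number of components (Theorem 7), and the sharp exponents when cost is measured by physical time or by a higher moment of the speed (Theorem 8).

## 2 Background

**Notations.** The target $\pi=e^{-V}$ is a positive continuous probability density on $\mathbb R^d$. For a probability density $\mu$, write $u=\mu/\pi$ and let $s=\nabla\log(\pi/\mu)=-\nabla u/u$ be the relative score. Put $\mathrm{TV}(\mu,\pi)=\frac12\mathbb E_\pi|u-1|$ and $K_0=\mathrm{KL}(\mu_0\|\pi)$, assumed finite. The Euclidean norm is $|\cdot|$, and $p,q>1$ are Hölder conjugates.

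Let $\gamma_m=\mathcal N(m,I_d)$. For $R\ge1$, the class $\mathcal M_R$ consists of all mixtures $\int\gamma_m\,\nu(dm)$, in any dimension, with $\nu$ supported in $\{|m|\le R\}$. We call $\mu_0$ a *warm start* if $\frac12\pi\le\mu_0\le\frac32\pi$. In that case $K_0\le\chi^2(\mu_0\|\pi)\le\frac14$.

### 2.1 Generalized Wasserstein Gradient Flow

A Young function is an even, strictly convex, superlinear function $g$ on $\mathbb R^d$ with $g(0)=0$. Its conjugate $g^*$ is continuously differentiable. The GWG flow is
$$\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=\nabla g^*(s_t).\tag{1}$$
The velocity maximizes the objective
$$\mathcal L_t(v)=\mathbb E_{\mu_t}[\langle s_t,v\rangle-g(v)],\qquad \sup_v\mathcal L_t(v)=\mathbb E_{\mu_t}g^*(s_t).$$
In [10], this objective is estimated by Stein's identity and maximized over neural networks.

### 2.2 Solutions

We use only the continuity equation and the chain rule.

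**Definition 1.** A *flow* is a family $(\mu_t,v_t)_{t\ge0}$ such that $\mu_t$ is continuous in total variation, $u_t\in W^{1,1}_{\rm loc}$ for almost every $t$, and $\mathbb E_{\mu_t}(1+|s_t|)|v_t|$ is locally integrable in $t$. We further require, for all $T$,
$$\mathbb E_{\mu_T}f-\mathbb E_{\mu_0}f=\int_0^T\mathbb E_{\mu_t}\langle\nabla f,v_t\rangle\,dt,\tag{2}$$
$$\mathbb E_\pi\Phi(u_T)-\mathbb E_\pi\Phi(u_0)=-\int_0^T\mathbb E_{\mu_t}\big[u_t\Phi''(u_t)\langle s_t,v_t\rangle\big]dt.\tag{3}$$
Here $f$ is any bounded Lipschitz function, and $\Phi\in C[0,\infty)\cap C^2(0,\infty)$ is any convex function with $z\Phi''(z)$ bounded. The flow is a *GWG flow* if $v_t=\nabla g^*(s_t)$. It is an *adaptive GWG flow* if $v_t=\nabla g_t^*(s_t)$ for Young functions $g_t$ chosen by any rule.

Taking $\Phi(z)=z\log z$ gives
$$-\tfrac{d}{dt}\mathrm{KL}(\mu_t\|\pi)=I_t:=\mathbb E_{\mu_t}\langle s_t,v_t\rangle.$$
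An adaptive GWG flow has $\langle s_t,v_t\rangle=g_t(v_t)+g_t^*(s_t)\ge0$, so $\int_0^\infty I_t\,dt\le K_0$.

Whenever $\langle s_t,v_t\rangle\ge0$ pointwise, we may take in (3) a nonnegative $\Phi$ that vanishes exactly on a given interval. This gives the *maximum principle*: upper and lower bounds on $u_0$ persist for $u_t$.

We say that $g$ has *power growth* if $c|\xi|^a-C\le g^*(\xi)\le C(1+|\xi|^a)$ for some $a>1$ and $c,C>0$. This places no restriction on $g^*$ near the origin.

**Proposition 1.** If $g$ has power growth and $\log u_0$ is bounded, then a GWG flow from $\mu_0$ exists.

The proof is in Appendix A. By concatenation, adaptive flows with piecewise constant $g_t$ exist as well. Our estimates hold for every flow, so uniqueness is not needed.

## 3 The Length of a Generalized Flow

### 3.1 A Cost That Does Not Depend on the Clock

Replacing $g^*$ by $cg^*$ makes (1) run $c$ times faster along the same trajectories. A larger descent rate is therefore not in itself an improvement.

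**Definition 2.** For a flow and $\varepsilon\in(0,1)$, let
$$\ell(t)=\int_0^t\mathbb E_{\mu_r}|v_r|\,dr,\qquad \tau_\varepsilon=\inf\{t:\mathrm{TV}(\mu_t,\pi)\le\varepsilon\},\qquad \ell_\varepsilon=\ell(\tau_\varepsilon),$$
with $\ell_\varepsilon=\infty$ if $\tau_\varepsilon=\infty$.

For particles $\dot x_t=v_t(x_t)$ with law $\mu_t$, the number $\ell_\varepsilon$ is the expected distance travelled before convergence. It is invariant under time changes. At least $\ell_\varepsilon$ steps are needed to follow the flow if particles travel at most one unit per step on average.

### 3.2 The Worst-Case Length

A *profile* is a convex function $G:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else.

**Assumption 1.** For some profile $G$ and some $\kappa\ge1$, $G(|\xi|)\le g^*(\xi)\le G(\kappa|\xi|)$. We call $g$ *radial* if this holds with $\kappa=1$.

The functions $g^*=\frac1q\|\cdot\|_q^q$ of [10] satisfy this with $G(r)=cr^q$ and $\kappa=\sqrt d$. The quadratic forms of [4] satisfy it with $\kappa^2$ equal to the condition number.

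For a distance $S>0$ and a barrier height $H\ge0$, define $\Lambda=\Lambda_G(S,H)$ by
$$G(1/\Lambda)=e^{-H}G(1/S).\tag{4}$$
Informally, a detour of length $\Lambda$ at full density conducts as well as a shortcut of length $S$ at density $e^{-H}$. The function $\Lambda_G$ is increasing in both arguments and is unchanged when $G$ is multiplied by a constant. Convexity gives $S\le\Lambda_G(S,H)\le Se^H$.

Let $\ell_g^*(R)$ be the supremum of $\ell_{1/20}$ over all $\pi\in\mathcal M_R$ and all GWG flows with Young function $g$ from a warm start.

**Theorem 2.** Let $g$ be radial with power growth. For every integer $R\ge100$,
$$10^{-7}\,\Lambda_G\Big(\frac{R}{320},\frac{R^2}{500}\Big)\le\ell_g^*(R)\le\Lambda_G(120R,\,R^2).$$

**Example 1.** If $G(r)=r^q/q$, then $\Lambda_G(S,H)=Se^{H/q}$. Thus $\ell_g^*(R)=Re^{\Theta(R^2/q)}$ up to absolute factors. Raising $q$ divides the barrier height by $q$, in line with the intuition of [10], but every fixed power needs exponential length.

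**Example 2.** Let
$$G_\flat(r)=r^2e^{-1/r^2},\qquad\text{so that}\qquad v_t=2(1+|s_t|^{-2})e^{-1/|s_t|^2}s_t .$$
We have $G_\flat''(r)=(2+2r^{-2}+4r^{-4})e^{-1/r^2}>0$ and $r^2-1\le G_\flat(r)\le r^2$. Hence $G_\flat(|\cdot|)$ is the conjugate of a Young function $g_\flat$ with power growth. Substituting $r=(S^2+H)^{-1/2}$ shows that
$$\Lambda_{G_\flat}(S,H)\le\sqrt{S^2+H}.\tag{5}$$
Therefore $\ell^*_{g_\flat}(R)=\Theta(R)$. By Theorem 2 and $\Lambda_G(S,H)\ge S$, this order is optimal.

## 4 Convergence Analysis without Isoperimetry

The upper bound allows cold starts, general targets and inexact velocities.

**Assumption 2.** For almost every $t$, $\mathcal L_t(v_t)\ge\frac12\sup_v\mathcal L_t(v)$.

**Assumption 3.** One of the following holds.

(a) $\pi\in\mathcal M_R$. In this case put $H=R^2/2+1$.

(b) $\nabla^2V\succeq-LI_d$ with $L\ge0$, and $\mathbb E_\pi e^{|x|/\sigma}\le2$. In this case put $R=4\sigma(K_0+1)/\varepsilon$ and $H=LR^2/2+d+1$.

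**Theorem 3.** Under Assumptions 1–3, every flow satisfies $\tau_\varepsilon<\infty$ and
$$\ell_\varepsilon\le\kappa K_0\,\Lambda_G(6R/\varepsilon,\,H).$$

**Corollary 4.** Consider a GWG flow with Young function $g_\flat$.

(a) If $\pi\in\mathcal M_R$, then $\ell_\varepsilon\le7K_0R/\varepsilon$. If also $\mu_0\le M\pi$, then $\mathrm{KL}(\mu_t\|\pi)\to0$ and
$$\mathrm{KL}(\mu_t\|\pi)\le K_0\exp\Big(-\frac{\ell(t)}{7R(1+\log M)}\Big).$$

(b) Under Assumption 3(b), $\ell_\varepsilon=\mathcal O\big(K_0(K_0+1)\sigma(\varepsilon^{-2}+\sqrt L\,\varepsilon^{-1})+K_0\sqrt d\big)$.

At unit mean speed and from a warm start, this flow thus converges exponentially in KL at rate $\Omega(1/R)$. For comparison, the worst Poincaré and log-Sobolev constants in $\mathcal M_R$ are exponential in $R^2$ [14, 15].

The lower bound holds against every adaptive rule.

**Theorem 5.** Let $R\ge100$ be an integer, $H=R^2/500$, and $0<\lambda\le Re^H$. There are a target $\pi\in\mathcal M_R$ in dimension $4R^2$, with at most $\max\{200R,\lambda/20\}$ components, and a warm start $\mu_0$ with the following property. Consider an adaptive GWG flow from $\mu_0$ whose Young functions satisfy Assumption 1 with profiles $G_t$ and a common $\kappa$. If
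$$\Lambda_{G_t}\Big(\frac{R}{320\kappa},H\Big)\ge\lambda\quad\text{for all }t,$$
then $\ell_{1/20}\ge10^{-7}\lambda$.

For instance, take $g_t^*=c_t\|\cdot\|_{q_t}^{q_t}$ with arbitrary $c_t>0$ and $1<q_t\le\bar q$. Then $\kappa=2R$ is allowed, and a single target forces $\ell_{1/20}=\Omega(e^{R^2/(500\bar q)})$ for all such rules. This covers the flow underlying Ada-GWG, whose default clipping gives $\bar q=11$.

Together, the two bounds identify the Young functions that dispense with isoperimetry.

**Theorem 6.** Let $g$ be radial with power growth. The following are equivalent.

(i) $\ell_g^*(R)$ is bounded by a polynomial in $R$.

(ii) There is a polynomial $P$ such that $\ell_\varepsilon\le P(d,L,\sigma,K_0,1/\varepsilon)$ for all GWG flows whose target satisfies Assumption 3(b).

(iii) There is $C<\infty$ such that $G(r^C)\le e^{-1/r}G(r)$ for all small $r>0$.

Condition (iii) forces $G$ to vanish to infinite order at $0$. It fails whenever $G$ is comparable to a power near the origin. A good Young function must therefore nearly ignore small scores, because long detours consist of regions where the score is small.

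The proofs for this section and for Theorem 2 are in Appendices B and C.

## 5 Extensions

### 5.1 Mixtures with Few Components

The exponential lower bound uses exponentially many components, and this is necessary. Let $\ell_q^*(R,k)$ be defined like $\ell_g^*(R)$, for $g^*=\frac1q|\cdot|^q$ and mixtures with at most $k$ components.

**Theorem 7.** Let $g^*=\frac1q|\cdot|^q$, and let $\pi\in\mathcal M_R$ have $k$ components with arbitrary weights. Every GWG flow from a warm start satisfies
$$\ell_\varepsilon\le C_q\,k\,\big(R^2+\log(1/\varepsilon)\big)^{3/2},$$
where $C_q$ depends only on $q$. Consequently, for integers $R\ge100$ and $k\ge200R$, and an absolute constant $c>0$,
$$c\min\{k,e^{R^2/(500q)}\}\le\ell_q^*(R,k)\le C_qR^3\min\{k,e^{R^2/(2q)}\}.$$

In particular, on the two-component example of [10], the ordinary Wasserstein gradient flow already has polynomial length, although it takes exponential time. The exponential advantage of changing $g$ comes from avoiding long chains of modes.

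### 5.2 Other Measures of Cost

One may instead measure physical time, or a higher moment of the speed. For these costs, the example of [10] attains the worst-case exponent.

**Theorem 8.** Let $R\ge4$, $d=1$, $\pi=\frac12\gamma_{-R}+\frac12\gamma_R$ and $\mu_0=\frac34\gamma_{-R}+\frac14\gamma_R$. Consider a flow with $\tau=\tau_{1/20}<\infty$.

(a) If $\langle s_t,v_t\rangle\ge0$ pointwise, then $\int_0^\tau\|v_t\|_{L^p(\mu_t)}dt\ge\frac38e^{(R-1)^2/(2q)}$ for every $p>1$.

(b) If it is an adaptive GWG flow with $g_t^*(1)\le1$, then $\tau\ge\frac18e^{(R-1)^2/2}$.

Conversely, for every $\pi\in\mathcal M_R$, every GWG flow with $g^*=\frac1q|\cdot|^q$ satisfies
$$\int_0^{\tau_\varepsilon}\|v_t\|_{L^p(\mu_t)}dt\le\frac{6RK_0}{\varepsilon}e^{R^2/(2q)},\qquad \tau_\varepsilon\le K_0\Big(\frac{6R}{\varepsilon}\Big)^qe^{R^2/2}.$$

Part (b) applies to $g_t^*=|\cdot|^{q_t}/q_t$ with unbounded exponents. So no schedule of exponents changes the leading exponent of the physical time on this example. Part (a) shows that the short paths of Corollary 4 require heavy-tailed velocities. The proofs are in Appendix D.

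## 6 Conclusion

At equal mean speed, the choice of Young function can reduce the convergence time of the GWG flow from exponential to linear. Polynomial convergence without isoperimetry holds exactly when $g^*$ is sufficiently flat at the origin. Powers with bounded exponents never achieve it, however they are adapted.

## A Existence of Flows

We use the following theorem [16, Theorem 30.A]. Let $\mathbb V$ be a separable reflexive Banach space, continuously and densely embedded in a Hilbert space $\mathbb H$. Let $A(t):\mathbb V\to\mathbb V^*$ be monotone, hemicontinuous and weakly measurable in $t$. Suppose that, for some $a>1$,
$$\|A(t)f\|_{\mathbb V^*}\le C(1+\|f\|_{\mathbb V}^{a-1}),\qquad\langle A(t)f,f\rangle\ge c\|f\|_{\mathbb V}^a-C.$$
Then for each $u_0\in\mathbb H$, the equation $u'+A(t)u=0$ has a unique solution in $L^a(0,T;\mathbb V)\cap C([0,T];\mathbb H)$.

**Proof of Proposition 1.** Take $\mathbb H=L^2(\pi)$ and $\mathbb V=\mathbb V_a:=\{f\in L^2(\pi):\nabla f\in L^a(\pi)\}$. Truncation, cutoff and mollification show that $C_c^\infty$ is dense in $\mathbb V_a$. Suppose $1/M\le u_0\le M$ and fix $T$. Let $\mathcal K\subset L^2(dt\otimes\pi)$ be the closed convex set of functions on $[0,T]\times\mathbb R^d$ with values in $[1/M,M]$.

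*Frozen equation.* For $z\in\mathcal K$, put $J_z(\xi)=z\nabla g^*(\xi/z)$ and consider
$$\langle\partial_tu,f\rangle=-\mathbb E_\pi\langle J_z(\nabla u),\nabla f\rangle\qquad(f\in\mathbb V_a).\tag{6}$$
The map $J_z$ is continuous and monotone. Convexity and power growth give
$$|J_z(\xi)|\le C(1+|\xi|^{a-1}),\qquad\langle J_z(\xi),\xi\rangle\ge\max\{0,c|\xi|^a-C\}.$$
Add to the operator in (6) the derivative of the convex functional $(\|f\|_{\mathbb H}-M)_+^a$. The cited theorem then applies. Testing with $u$ shows that $\|u_t\|_{\mathbb H}\le M$, so the added term vanishes and $u$ solves (6). Testing with $1$ shows that mass is conserved.

Let $\Phi\in C^2(\mathbb R)$ have bounded second derivative. Average (6) over $[t,t+h]$, test with $\Phi'$ of the averaged solution, and let $h\to0$. This gives
$$\tfrac{d}{dt}\mathbb E_\pi\Phi(u)=-\mathbb E_\pi\big[\Phi''(u)\langle J_z(\nabla u),\nabla u\rangle\big].\tag{7}$$
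Choosing $\Phi\ge0$ convex and zero exactly on $[1/M,M]$ shows that $u\in\mathcal K$.

*Fixed point.* Uniformly in $z$, the solution is bounded in $L^a(0,T;\mathbb V_a)$ and its time derivative is bounded in the dual space. By the Aubin–Lions lemma on each ball and the bound $u\le M$, the map $z\mapsto u$ has relatively compact range in $\mathcal K$.

Suppose $z_n\to z$, with solutions $u^n$ and $u$. Monotonicity gives
$$\tfrac12\|u^n_t-u_t\|_{\mathbb H}^2\le\int_0^T\mathbb E_\pi\big[|J_{z_n}(\nabla u)-J_z(\nabla u)|\,|\nabla u^n-\nabla u|\big]dr.$$
The right side tends to $0$ by Hölder's inequality and dominated convergence. Schauder's theorem now gives a fixed point $z=u$.

Since $g^*$ is even, $J_u(\nabla u)=-u\nabla g^*(s)$. Thus (6) and (7) become (2) and (3). Repeating the construction on consecutive intervals finishes the proof. ∎

## B Proof of the Upper Bounds

### B.1 Main Lemmas

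We use two Gaussian facts. For independent $X,Y\sim\gamma_m$, the Maurey–Pisier inequality [17] gives
$$\mathbb E|f(X)-f(Y)|\le\tfrac43\,\mathbb E_{\gamma_m}|\nabla f|.\tag{8}$$
For $m_t=(1-t)m+tm'$ and $t\in[0,1]$, completing the square gives
$$\gamma_{m_t}=e^{t(1-t)|m-m'|^2/2}\gamma_m^{1-t}\gamma_{m'}^t\le e^{|m-m'|^2/8}\big((1-t)\gamma_m+t\gamma_{m'}\big).\tag{9}$$

In this subsection, $\pi$ may also be a target conditioned on a ball. An *$(S,H)$-bridge* for $\pi$ is a probability measure $\rho\le e^H\pi$ such that, for all smooth bounded Lipschitz $f$,
$$\mathbb E_\pi|f-\mathbb E_\pi f|\le S\,\mathbb E_\rho|\nabla f|,\qquad \mathbb E_\rho f-\mathbb E_\pi f\le S\,\mathbb E_\rho|\nabla f|.\tag{10}$$
Bounding differences of means along a transport is a standard device; see [18]. The point here is to keep $S$ and $H$ separate.

**Lemma B.1.** Suppose $\pi$ has an $(S,H)$-bridge. For every profile $G$ and every probability density $\mu=u\pi$ with $u\in W^{1,1}_{\rm loc}$,
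$$\mathbb E_\mu G(|s|)\ge e^{-H}G\Big(\frac{2\,\mathrm{TV}(\mu,\pi)}{3S}\Big).$$

**Proof.** We may assume that the left side is finite. Then $\mathbb E_\pi|\nabla u|=\mathbb E_\mu|s|<\infty$. Since $\rho\le e^H\pi$, the inequalities (10) extend to $f=u$ by approximation in $W^{1,1}(\pi)$. With $Y=S\,\mathbb E_\rho|\nabla u|$, they read
$$Y\ge2\,\mathrm{TV}(\mu,\pi),\qquad\mathbb E_\rho u\le1+Y.$$
So $\tilde\mu=u\rho/(1+Y)$ has mass at most $1$, and $\tilde\mu\le e^H\mu$. Because $G(0)=0$, Jensen's inequality applies to $\tilde\mu$:
$$e^H\,\mathbb E_\mu G(|s|)\ge\int G(|s|)\,d\tilde\mu\ge G\Big(\int|s|\,d\tilde\mu\Big)=G\Big(\frac{Y}{S(1+Y)}\Big).$$
Finally, $Y/(1+Y)\ge\frac23\mathrm{TV}(\mu,\pi)$. ∎

**Lemma B.2.** (a) Every $\pi\in\mathcal M_R$ has a $(4R,R^2/2)$-bridge.

(b) If $\nabla^2V\succeq-LI_d$, then $\pi$ conditioned on a ball of radius $R$ has a $(2R,\,LR^2/2+d\log2)$-bridge.

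**Proof.** (a) Let $m,m'\sim\nu$ be independent, and put $\bar\rho=\mathbb E\int_0^1\gamma_{m_t}dt$. By (9), $\bar\rho\le e^{R^2/2}\pi$. The function $F(m)=\mathbb E_{\gamma_m}f$ satisfies
$$\mathbb E\sup_{0\le t\le1}|F(m_t)-F(m)|\le2R\,\mathbb E_{\bar\rho}|\nabla f|.$$
Together with (8), this gives
$$\mathbb E_\pi|f-\mathbb E_\pi f|\le\tfrac43\mathbb E_\pi|\nabla f|+2R\,\mathbb E_{\bar\rho}|\nabla f|,\qquad\mathbb E_{\bar\rho}f-\mathbb E_\pi f\le2R\,\mathbb E_{\bar\rho}|\nabla f|.$$
Take $\rho=(\pi+\bar\rho)/2$.

(b) Write $\pi$ for the conditioned density, extended by zero. Let $X,Y\sim\pi$ be independent. Let $\rho_t$ be the law of $(1-t)X+tY$, and put $\rho=\int_0^1\rho_t\,dt$. Integrating $\nabla f$ along segments gives (10) with $S=2R$.

If $x,y$ lie in the ball and $z=(1-t)x+ty$, the Hessian bound gives $\pi(x)^{1-t}\pi(y)^t\le e^{LR^2/2}\pi(z)$. Put $x(y)=(z-ty)/(1-t)$. Then
$$\rho_t(z)=(1-t)^{-d}\int\pi(x(y))\pi(y)\,dy\le e^{LR^2/2}\pi(z)(1-t)^{-d}\int\pi(x(y))^t\pi(y)^{1-t}dy.$$
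By Hölder's inequality, the last integral is at most $((1-t)/t)^{dt}$. Since $t^{-t}(1-t)^{-(1-t)}\le2$, we get $\rho_t\le2^de^{LR^2/2}\pi$. ∎

In particular, every $\pi\in\mathcal M_R$ satisfies the dimension-free inequality
$$\mathbb E_\mu G(|s|)\ge e^{-R^2/2}\,G\Big(\frac{\mathrm{TV}(\mu,\pi)}{6R}\Big).\tag{11}$$

### B.2 Proof of Main Results

As in the Łojasiewicz argument used by Otto and Villani [19], we bound the speed by the dissipation.

**Proof of Theorem 3.** Assumption 2 gives
$$I_t=\mathcal L_t(v_t)+\mathbb E_{\mu_t}g(v_t)\ge\tfrac12\mathbb E_{\mu_t}G(|s_t|)+\mathbb E_{\mu_t}g(v_t).\tag{12}$$
In particular, $\mathrm{KL}(\mu_t\|\pi)\le K_0$. Let $\Lambda=\Lambda_G(6R/\varepsilon,H)$. We claim that for almost every $t<\tau_\varepsilon$,
$$\tfrac12\mathbb E_{\mu_t}G(|s_t|)\ge e^{-H}G\big(\varepsilon/(6R)\big)=G(1/\Lambda).\tag{13}$$
In case (a), this follows from (11).

In case (b), the variational formula for KL gives $\mathbb E_{\mu_t}|x|\le\sigma(K_0+\log2)$, and the same bound holds for $\pi$. Both measures therefore put mass at most $\varepsilon/4$ outside the centered ball of radius $R$. Their conditionings on this ball are at distance at least $\varepsilon/2$, and conditioning does not change the relative score. Lemmas B.1 and B.2(b) give
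$$\mathbb E_{\mu_t}G(|s_t|)\ge\tfrac34\,2^{-d}e^{-LR^2/2}G\big(\varepsilon/(6R)\big).$$
This implies (13), since $3/8>1/e$.

Young's inequality, with a vector of norm $1/(\kappa\Lambda)$ parallel to $v$, gives $|v|/(\kappa\Lambda)\le g(v)+G(1/\Lambda)$. By (12) and (13),
$$I_t\ge\max\Big\{G(1/\Lambda),\ \frac{\mathbb E_{\mu_t}|v_t|}{\kappa\Lambda}\Big\}.\tag{14}$$
Integrating over $[0,\tau_\varepsilon)$ proves both assertions. ∎

**Proof of Corollary 4.** The bounds on $\ell_\varepsilon$ follow from Theorem 3 and (5).

Now let $\pi\in\mathcal M_R$ and $\mu_0\le M\pi$. Then $u_t\le M$ by the maximum principle. On $[0,M]$ we have $z\log z-z+1\le(1-z)_++(z-1)_+\log M$. Hence
$$\mathrm{KL}(\mu_t\|\pi)\le(1+\log M)\,\mathrm{TV}(\mu_t,\pi).$$
Since KL is nonincreasing and every $\tau_\varepsilon$ is finite, KL tends to $0$. The derivation of (14), with $\mathrm{TV}(\mu_t,\pi)$ in place of $\varepsilon$, gives
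$$I_t\ge\frac{\mathrm{TV}(\mu_t,\pi)}{7R}\,\ell'(t)\ge\frac{\mathrm{KL}(\mu_t\|\pi)}{7R(1+\log M)}\,\ell'(t).$$
Grönwall's inequality finishes the proof. ∎

## C Proof of the Lower Bounds

### C.1 A Long Chain of Gaussians

We place the components along a long curve whose distant parts are nearly orthogonal. This is the geometry of pulse-position modulation [20, Chapter 8].

Let $R\ge100$ be an integer, $d=4R^2$ and $H=R^2/500$. Fix an integer $n$ with $100\le n\le e^H$. There are unit vectors $w_0,\dots,w_n\in\mathbb R^d$ with $|\langle w_i,w_l\rangle|\le1/20$ for $i\ne l$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $n(n+1)e^{-d/800}<1$.

Let $m:[0,1]\to\mathbb R^d$ be the piecewise linear curve with $m(i/n)=Rw_i$. Its speed is at most $k:=2nR$. For $1\le j\le k$, put $t_j=(j-\frac12)/k$ and $\gamma^j=\gamma_{m(t_j)}$. Define
$$\pi=\frac1k\sum_{j=1}^k\gamma^j,\qquad\mu_0=\frac{3}{2k}\sum_{j\le k/2}\gamma^j+\frac1{2k}\sum_{j>k/2}\gamma^j.$$
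Then $\pi\in\mathcal M_R$, and $\mu_0$ is a warm start.

**Lemma C.1.** (a) For all $f\in W^{1,1}(\pi)$, $\mathbb E_\pi|f-\mathbb E_\pi f|\le2k\,\mathbb E_\pi|\nabla f|$.

(b) There are a $(40/R)$-Lipschitz function $\theta:\mathbb R^d\to[0,1]$ and a set $W$ such that
$$\pi(W)\le\tfrac13e^{-H},\qquad|\nabla\theta|\le\frac{40}{nR}\ \text{ a.e. outside }W,\qquad\mathbb E_\pi\theta-\mathbb E_{\mu_0}\theta\ge0.115.$$

**Proof.** (a) Consecutive centers are at distance at most $1$. Integrating along the segment between them and using (9) gives
$$|\mathbb E_{\gamma^{j+1}}f-\mathbb E_{\gamma^j}f|\le\tfrac12e^{1/8}\big(\mathbb E_{\gamma^j}|\nabla f|+\mathbb E_{\gamma^{j+1}}|\nabla f|\big).$$
Summing over $j$, any two component means differ by at most $e^{1/8}k\,\mathbb E_\pi|\nabla f|$. Now apply (8) within each component, and use $\frac43+e^{1/8}k\le2k$.

(b) Write $y_l(x)=\langle w_l,x\rangle/R$. For $0\le i<n$, define the open set
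$$U_i=\{\max(y_i,y_{i+1})>0.3,\ \text{ and }y_l<0.2\text{ for all }l\ne i,i+1\}.$$
Let $W$ be the complement of $\bigcup_iU_i$.

On the segment from $Rw_i$ to $Rw_{i+1}$, we have $\max(y_i,y_{i+1})\ge0.475$, and every other $y_l$ is at most $0.05$. Standard Gaussian noise changes some $y_l$ by $0.1$ or more with probability at most
$$\omega:=2(n+1)e^{-R^2/200}\le\tfrac13e^{-H}.$$
Thus $\gamma^j(U_i)\ge1-\omega$ whenever $t_j\in[i/n,(i+1)/n]$. In particular, $\pi(W)\le\omega$.

Let $\psi$ equal $2$ on $(-\infty,0.2]$, equal $2/n$ at $0.25$, equal $0$ on $[0.3,\infty)$, and be linear on the two intervals in between. Set
$$\theta=\max\Big\{0,\ \max_{0\le l\le n}\big(l/n-\psi(y_l)\big)\Big\}.$$
Since $\psi$ is $40$-Lipschitz, $\theta$ is $(40/R)$-Lipschitz.

On $U_i$, the terms with $l\ne i,i+1$ are negative, and $\psi$ vanishes in at least one of the other two terms. So $i/n\le\theta\le(i+1)/n$ there. Moreover, on $U_i$,
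$$\theta=\max_{l\in\{i,i+1\}}\big(l/n-\min\{\psi(y_l),2/n\}\big),$$
because a term affected by the truncation stays below $i/n$. The function $\min\{\psi,2/n\}$ is $(40/n)$-Lipschitz, which proves the gradient bound.

Finally, $|\mathbb E_{\gamma^j}\theta-t_j|\le1/n+\omega\le1/50$ for every $j$. Therefore
$$\mathbb E_\pi\theta-\mathbb E_{\mu_0}\theta\ge\frac1{2k}\Big(\sum_{j>k/2}t_j-\sum_{j\le k/2}t_j\Big)-\frac1{100}=\frac18-\frac1{100}.\qquad∎$$

### C.2 Proof of Main Results

**Proof of Theorem 5.** Use the construction with $n=\max\{100,\lfloor\lambda/(40R)\rfloor\}$. We may assume $\tau=\tau_{1/20}<\infty$. By Lemma C.1(b), $\mathbb E_{\mu_\tau}\theta-\mathbb E_{\mu_0}\theta\ge0.115-0.05\ge1/16$.

Equation (2) and the global Lipschitz bound give $\ell_{1/20}\ge R/640$. This proves the theorem if $\lambda<4000R$. Assume from now on that $\lambda\ge4000R$, so that $\lambda/21\le k\le\lambda/20$. The finer gradient bound gives
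$$\frac1{16}\le\frac{40}{nR}\,\ell_{1/20}+\int_0^\tau\mathbb E_{\mu_t}\big[\langle\nabla\theta,v_t\rangle\mathbf 1_W\big]dt.\tag{15}$$
We show that the last term, which measures progress through $W$, is at most $1/32$.

For almost every $t<\tau$, Lemma C.1(a) applied to $u_t$ gives $\mathbb E_{\mu_t}|s_t|\ge1/(20k)\ge1/\lambda$. By Jensen's inequality and the hypothesis on $G_t$,
$$\mathbb E_{\mu_t}g_t^*(s_t)\ge G_t(1/\lambda)\ge e^{-H}G_t(320\kappa/R).$$
The maximum principle gives $\mu_t(W)\le e^{-H}$. Young's inequality gives $8\langle\nabla\theta,v_t\rangle\le g_t(v_t)+G_t(320\kappa/R)$. Combining these three bounds,
$$8\,\mathbb E_{\mu_t}\big[\langle\nabla\theta,v_t\rangle\mathbf 1_W\big]\le\mathbb E_{\mu_t}\big[g_t(v_t)+g_t^*(s_t)\big]=I_t.$$
The last term of (15) is therefore at most $K_0/8\le1/32$. Hence $\ell_{1/20}\ge nR/1280=k/2560\ge10^{-7}\lambda$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 3 with $\varepsilon=1/20$. For the lower bound, apply Theorem 5 with $\lambda=\Lambda_G(R/320,R^2/500)$, which is at most $Re^{R^2/500}$. A flow exists by Proposition 1. ∎

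**Proof of Theorem 6.** By (4), condition (iii) says that $\Lambda_G(x,x)\le x^C$ for all large $x$. Since $\Lambda_G$ is increasing in both arguments, (iii) implies (i) and (ii) by Theorem 3.

Conversely, take $R=\lceil320x\rceil$ with $x\ge1$. The instance in the preceding proof has $\ell_{1/20}\ge10^{-7}\Lambda_G(x,x)$, so (i) implies (iii).

This instance also has $d=4R^2$ and $K_0\le1/4$. The Hessian of its potential is the identity minus the posterior covariance of the center, so $L=R^2$ is allowed. Gaussian concentration allows $\sigma=\mathcal O(R)$. All these parameters are polynomial in $x$, so (ii) implies (iii). ∎

## D Proofs in Section 5

### D.1 Main Lemmas

Work in the setting of Theorem 7, with $\pi=\sum_{j=1}^k\alpha_j\gamma_{m_j}$ and $\alpha_j>0$. The maximum principle gives $\frac12\le u_t\le\frac32$. Put
$$b(u)=(q-1)u^{1/(q-1)},\qquad z_t=b(u_t),\qquad\mathcal E(z)=\tfrac1q\mathbb E_\pi|\nabla z|^q.$$
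Then $u_tv_t=-|\nabla z_t|^{q-2}\nabla z_t$ and $\mathcal E(z_t)\le C_qI_t$. Consequently,
$$\ell'(t)=\mathbb E_\pi|\nabla z_t|^{q-1},\qquad\int_0^\infty\mathcal E(z_t)\,dt\le C_q.\tag{16}$$
By density, (2) extends to $\langle\partial_tu,f\rangle=-\mathcal E'(z_t)f$ for all $f\in\mathbb V_q$, where $\mathcal E'(z)f=\mathbb E_\pi[|\nabla z|^{q-2}\langle\nabla z,\nabla f\rangle]$.

The first lemma uses exponential mollification in time, as in [21].

**Lemma D.1.** $\int_0^\infty t\,\|\partial_tu_t\|_{L^2(\pi)}^2\,dt\le C_q$.

**Proof.** Fix $h>0$ and a time $t_0$ with $\mathcal E(z_{t_0})<\infty$. Let $y$ solve $h\dot y=z-y$ with $y_{t_0}=z_{t_0}$. Each $y_t$ is an average of earlier values of $z$. So $y$ takes values in $b([\frac12,\frac32])$ and is locally absolutely continuous in $\mathbb V_q$. On this range, the derivative of $\beta=b^{-1}$ lies between positive constants $c_q$ and $C_q$.

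Let $\Phi'=b$, and define $\Gamma=\mathbb E_\pi[\Phi(u)+\Phi^*(y)-uy]$. Then $\Gamma\ge0$ and $\Gamma(t_0)=0$. By (3), the weak equation and the convexity of $\mathcal E$,
$$\dot\Gamma=\mathcal E'(z)(y-z)-\mathbb E_\pi\big[(\beta(z)-\beta(y))\dot y\big]\le\mathcal E(y)-\mathcal E(z)-c_qh\|\dot y\|_{L^2(\pi)}^2.$$
Convexity also gives $h\frac{d}{dt}\mathcal E(y)=\mathcal E'(y)(z-y)\le\mathcal E(z)-\mathcal E(y)$. Adding the two inequalities and integrating,
$$c_q\int_{t_0}^\infty\|\dot y\|_{L^2(\pi)}^2dt\le\mathcal E(z_{t_0}).$$

As $h\to0$, $y\to z$ in $L^2_{\rm loc}(dt;L^2(\pi))$. The same bound therefore holds for $\partial_tz$, and up to a constant for $\partial_tu=\beta'(z)\partial_tz$. Integrate over $t_0$ and use (16). ∎

The second lemma bounds a gradient flux by its divergence, with no dependence on the mixture weights. It combines the level-set truncation of [22] with (8).

**Lemma D.2.** Let $z\in\mathbb V_q$ satisfy $|\mathcal E'(z)f|\le B\|f\|_\infty$ for all bounded $f\in\mathbb V_q$. For every integer $N\ge1$,
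$$\mathbb E_\pi|\nabla z|^{q-1}\le6kNB+2^{-N}+q\,\mathcal E(z).$$

**Proof.** Fix $j$ and write $\gamma=\gamma_{m_j}$. Choose quantiles $c_1\le c_2\le\cdots$ with $\gamma(z>c_i)\le2^{-i}\le\gamma(z\ge c_i)$. Suppose $\Delta=c_{i+1}-c_i>0$, and put
$$A=\{c_i<z<c_{i+1}\},\qquad f=\min\{(z-c_i)_+,\Delta\}.$$
Then $\nabla f=\mathbf 1_A\nabla z$. Under $\gamma$, the function $f$ equals $0$ with probability at least $1/2$, and equals $\Delta$ with probability at least $2^{-i-1}$. So (8) gives
$$\Delta\,\gamma(A)\le2^{-i}\Delta\le3\int_A|\nabla z|\,d\gamma.$$

The hypothesis gives $\alpha_j\int_A|\nabla z|^qd\gamma\le\mathcal E'(z)f\le B\Delta$. By Hölder's inequality, applied to each factor,
$$\alpha_j\int_A|\nabla z|^{q-1}d\gamma\int_A|\nabla z|\,d\gamma\le\alpha_j\gamma(A)\int_A|\nabla z|^qd\gamma\le3B\int_A|\nabla z|\,d\gamma.$$
Hence $\alpha_j\int_A|\nabla z|^{q-1}d\gamma\le3B$.

Apply this for $i=1,\dots,N$, and then to $-z$ with median $-c_1$. The gradient vanishes almost everywhere on each level set of $z$. The remaining set has $\gamma$-measure at most $2^{-N}$, and there we use $|\nabla z|^{q-1}\le1+|\nabla z|^q$. Summing over $j$ proves the lemma. ∎

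### D.2 Proof of Main Results

**Proof of Theorem 7.** By (11), $I_t=\mathbb E_{\mu_t}|s_t|^q\ge e^{-R^2/2}(\varepsilon/(6R))^q$ for almost every $t<\tau_\varepsilon$. Thus $\tau_\varepsilon\le T:=2^N$ for a positive integer $N\le C_q(R^2+\log(1/\varepsilon))$.

By (16) and the inequality $r^{q-1}\le1+r^q$, we have $\ell(1)\le C_q$. For almost every $t>1$, Lemma D.2 applies with $B=\|\partial_tu_t\|_{L^2(\pi)}$. Lemma D.1 and the Cauchy–Schwarz inequality give
$$\int_1^T\|\partial_tu_t\|_{L^2(\pi)}dt\le C_q\sqrt{\log T}.$$
Therefore $\ell(T)\le C_q+C_qkN\sqrt{\log T}+2^{-N}T\le C_qkN^{3/2}$, which is the first assertion.

Combining it with Theorem 3 gives the upper bound on $\ell_q^*(R,k)$. The lower bound is Theorem 5 with $\lambda=\min\{k,\frac R{320}e^{R^2/(500q)}\}$. ∎

**Proof of Theorem 8.** The lower bounds combine the maximum principle with a bottleneck argument of the kind used in [6]. Let $W=[-1,1]$. Let $\theta$ equal $0$ to the left of $W$, equal $1$ to its right, and be linear on $W$. Put $\omega=e^{-(R-1)^2/2}$.

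Gaussian tail bounds give $\pi(W)\le\omega/2$ and $\mathbb E_\pi\theta-\mathbb E_{\mu_0}\theta\ge(1-\omega)/4$. Since $\mu_0$ is a warm start, $\mu_t(W)\le\omega$. By (2),
$$\int_0^\tau\mathbb E_{\mu_t}[v_t\mathbf 1_W]\,dt\ge2\Big(\frac{1-\omega}4-\frac1{20}\Big)\ge\frac38.$$
Hölder's inequality bounds the integrand by $\omega^{1/q}\|v_t\|_{L^p(\mu_t)}$, which proves (a). For (b), Young's inequality gives $v_t\le g_t(v_t)+1$. Hence $\frac38\le K_0+\omega\tau\le\frac14+\omega\tau$.

For the converse, the power flow has $\|v_t\|_{L^p(\mu_t)}=I_t\cdot I_t^{-1/q}$. Insert the lower bound $I_t\ge e^{-R^2/2}(\varepsilon/(6R))^q$ from (11), and use $\int_0^\infty I_t\,dt\le K_0$. The same lower bound gives the estimate on $\tau_\varepsilon$. ∎

## E Limitations and Future Work

**Length and running time.** The results concern population flows in continuous time and do not give a polynomial-time sampler. Meeting Assumption 2 can require accurate velocities on sets of exponentially small mass. General smooth targets also require exponentially many queries [23]. It is open whether weighted particles can realize the short paths on structured targets.

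**Constants.** The constants $1/500$ and $1/2$ in the exponents for power costs do not match, and we have not optimized the former. The dependence on the number of components is established only for powers.

**Existence.** Proposition 1 assumes power growth and a bounded initial log-density ratio. Outside that setting, the estimates apply to any flow satisfying Definition 1, but we do not construct one.
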